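# Selecting a Match: A Short Proof of the Loss Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Cole and Tao studied a matching market in which $n$ agents arrive at each step, each agent has $T$ steps to live, and partners are proposed at random. Their main theorem says that if $T\ge 676$, $n$ is large relative to $T$, and all agents follow the *modified reasonable strategy*, then over a polynomially long run of at least $2T$ steps the average loss is at most $11T\sqrt T$ with high probability. Their proof is a five-part induction that controls populations and gender imbalances throughout the market at all times.

We prove the theorem, for the same strategy and with the same constant, by a charging argument and one application of a tail bound. No bound on the population or imbalance of an individual region is needed. The proof also removes the upper limit on the length of the run, and it gives failure probability at most $2\exp(-n/(2\cdot10^5\,T^3))$. We include a short proof of their lower bound as well, for $T\ge16$ a power of $4$ and runs of at least $T$ steps.

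## 1 Introduction

How long does a selective agent have to wait for a partner? In the market of Agarwal, Cole and Tao [ACT21], agents are sorted by value and age into about $\sqrt T$ *strips*, and they accept only partners from their own strip. If every strip held equally many men and women, a random pairing would match at least about a $1/\sqrt T$ fraction of the pool. The average wait would then be $O(\sqrt T)$, which is what the loss bound requires.

Chance, however, leaves one gender in surplus here and there, and a surplus can outlive the agents who created it. When a surplus man matches a younger woman, he leaves a younger man in surplus. The analysis in [ACT21] shows that such imbalances eventually drain away. This needs upper bounds on match rates, which need upper bounds on the strip populations and a lower bound on the total population. The strip bounds in turn need the imbalances to be small, so everything is proved in one simultaneous induction.

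The loss is governed by the total waiting time alone. We therefore ask a weaker question:

<p align="center"><i>How much time, in all, do surplus agents spend in the pool?</i></p>

This can be answered by counting. A surplus moves steadily toward the exit, except when it is handed to another agent. Each handover uses up a match, and there are only half as many matches as arrivals. A handover sets the surplus back by at most $\sqrt T$ steps, plus an amount that can be charged to waiting already done by non-surplus agents. We never need to know how likely a handover is, and so the circular dependence disappears.

**Roadmap.** Section 2 describes the market and Section 3 states the theorems. Section 4 gives the tail bound. The lower bound is proved in Section 5 and the upper bound, independently, in Section 6. Section 7 lists two questions.

### 1.1 Related Work

The closest work is [ACT21], which contains the only earlier proof we know of. The model, the strategy and the two loss bounds are due to its authors. We also take four ideas from them:

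- bounding an agent's loss by its waiting time;
- using the fact that a balanced strip produces matches at a rate quadratic in its size;
- viewing imbalance as something that matching moves within a strip and aging moves downward;
- for the lower bound, showing that few proposals join young agents of similar value.

The new ingredient is the charging argument of Section 6.3 and its use in Section 6.4. We use no lemma of [ACT21]. Their induction gives bounds on each strip at each time, and we do not recover those intermediate statements.

Following a discrepancy as it passes from one particle to another is a familiar device in the study of two-type annihilating systems. See the tracers of Cabezas, Rolla and Sidoravicius [CRS18] and the path swapping of Johnson, Junge, Lyu and Sivakoff [JJLS20]. Our chains are in this spirit, although they account for time within one process instead of comparing two. The identity between total waiting time and summed population is the one behind Little's law [Lit61].

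## 2 The Model

The pool is initially empty. Each step $t=1,2,\ldots$ has three stages.

1. $n$ agents of age $0$ arrive. Independently, each has a uniformly random gender and a uniformly random value in $\{T,\ldots,2T-1\}$.
2. A uniformly random maximum pairing of the men with the women is proposed. A pair matches and leaves if both members accept.
3. Unmatched agents of age $T-1$ leave. All other remaining agents become one step older.

If an agent of value $v$ and age $a$ matches one of value $v'$ and age $a'$, it obtains utility $v'(T-\max\{a,a'\})$. An agent who leaves unmatched obtains $0$. All quantities at step $t$ are measured just before the pairing.

**Loss.** An agent of value $v$ has loss $\max\{0,\ vT-\text{utility}\}$. For a run of $\tau$ steps we follow the accounting in the two proofs of [ACT21]. The upper bound averages over the agents who depart during the run. The lower bound counts the eventual losses generated by the $n\tau$ agents who arrive during the run, and divides by $n\tau$.

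## 3 Results

No strategy avoids a loss of order $T\sqrt T$.

**Theorem 3.1.** *Let $T\ge16$ be a power of $4$ and let $\tau\ge T$. For any strategies, with probability at least $1-(T+1)\tau e^{-n/75}$, the agents arriving in the first $\tau$ steps, together with their eventual partners, suffer a total loss of at least $n\tau\cdot T\sqrt T/20$.*

That $T$ is a power of $4$ is a standing assumption in [ACT21]. Their Theorem 3.1 also assumes $T+1\le n$, $c\ge1$, $\tau\le n^c$ and $n\ge96T(2c+2)\ln n$. Under these conditions our failure probability is at most $n^{c+1}n^{-(2c+2)}\le1/(4n^c)$, which is their bound.

The main theorem is the upper bound. The strategy is defined in Section 6.

**Theorem 3.2.** *Let $T\ge676$ and $\tau\ge2T$, and let all agents follow the modified reasonable strategy. With probability at least*
$$1-2\exp\Big(-\frac{n}{2\cdot10^5\,T^3}\Big),$$
*the average loss of the agents departing in the first $\tau$ steps is at most $11T\sqrt T$. In particular, if $c\ge1$ and $n\ge2\cdot10^5(c+1)T^3\ln n$, this holds with probability at least $1-1/n^c$.*

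Theorem 3.2 of [ACT21] reaches the last conclusion assuming $\tau\le n^c$ and
$$n\ge(3654+2436e^{12}+546(e^{12}+1)c)^2(3c+4)\,T^3(\log_2n)^2\ln n .$$
This condition implies ours, so their theorem follows in full.

## 4 Preliminaries

Suppose the larger side of the pool has $r$ agents. The random pairing can be generated by padding the smaller side to size $r$ with dummies and choosing a uniformly random perfect matching. Hence, for any fixed sets of $m$ men and $w$ women, the number of proposals between the two sets is hypergeometric with mean $mw/r$.

If $X$ is a sum of independent indicators, or is hypergeometric, and has mean $\mu$, then
$$\mathbb E\,e^{\theta X}\le\exp\big(\mu(e^\theta-1)\big)\qquad\text{for all real }\theta. \tag{1}$$
For independent indicators this follows from $1+x\le e^x$. The hypergeometric case then follows from [Hoe63, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger when sampling without replacement than with replacement.

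The next lemma needs no independence between its variables.

**Lemma 4.1.** *Let $X_1,\ldots,X_K$ be random variables, with $K$ fixed. Suppose that each $X_i$, conditioned on some $\sigma$-field $\mathcal F_i$, is binomial or hypergeometric with conditional mean $\mu_i$. For $0<\epsilon\le1$ and $L>0$, with probability at least $1-2e^{-L}$,*
$$\sum_i|X_i-\mu_i|\le\epsilon\sum_i\mu_i+\frac{KL}{\epsilon}.$$

*Proof.* Let $\xi_i=\epsilon|X_i-\mu_i|-\epsilon^2\mu_i$. Apply (1) conditionally with $\theta=\pm\epsilon$. Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, we get $\mathbb E\,e^{\xi_i}\le2$. By convexity,
$$\mathbb E\exp\Big(\frac1K\sum_i\xi_i\Big)\le\frac1K\sum_i\mathbb E\,e^{\xi_i}\le2.$$
Markov's inequality gives $\Pr[\sum_i\xi_i>KL]\le2e^{-L}$. ∎

## 5 Lower Bound on the Loss for Arbitrary Strategies

A match is cheap only if both partners are young and their values are close. Few such pairs are ever proposed, whatever the agents do.

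*Proof of Theorem 3.1.* Let $w=\sqrt T/2$, an integer. Call a man and a woman in the pool *close* if $|v-v'|+\max\{a,a'\}<w$. In a match that is not close, if $v\ge v'$, the agent of value $v$ loses $(v-v')T+v'\max\{a,a'\}\ge wT$.

Fix a step $t\le\tau$ and a value $v'$. A man close to a woman of value $v'$ arrived at some step $t-a$ with some value $v$, where $|v-v'|+a<w$. There are at most $w^2$ such pairs $(v,a)$. So the number of these arrivals is a sum of independent indicators with mean at most $w^2n/(2T)=n/8$. By (1) with $e^\theta=2$, it exceeds $n/5$ with probability at most $e^{n/8}2^{-n/5}\le e^{-n/75}$.

Now condition on a pool in which every woman is close to at most $n/5$ men, and let $C$ be the number of close proposals. With $r$ as in Section 4, for $k\le r$,
$$\mathbb E\binom Ck\le\binom rk\frac{(n/5)^k}{r(r-1)\cdots(r-k+1)}=\frac{(n/5)^k}{k!}.$$
Summing over $k$ gives $\mathbb E\,2^C\le e^{n/5}$, so $\Pr[C>n/3]\le e^{n/5}2^{-n/3}\le e^{-n/75}$. By a union bound, with probability at least $1-(T+1)\tau e^{-n/75}$, each of the first $\tau$ steps has at most $n/3$ close proposals.

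At least $7n\tau/8$ agents arrive in the first $\tau-w$ steps, and any close match they make occurs by step $\tau$. Hence at least $(\frac78-\frac23)n\tau=\frac5{24}n\tau$ of them never make a close match. Each of these either leaves unmatched, losing at least $T^2\ge wT$, or is one of the two members of a match that causes a loss of at least $wT$. The total loss is therefore at least
$$\frac5{24}n\tau\cdot\frac{wT}2=\frac5{96}\,n\tau\,T\sqrt T\ge n\tau\cdot\frac{T\sqrt T}{20}.\qquad∎$$

## 6 Upper Bound on the Loss under the Modified Reasonable Strategy

Throughout this section $T\ge676$, and sums over $t$ run from $1$ to $\tau$. Define the *depth* of an agent of value $v$ and age $a$ by
$$z=a-\frac{v-T}2,\qquad\text{and let}\quad z^+=\max\{z,0\}.$$
Depth is at most $0$ on arrival and increases by $1$ per step. It always lies in $[-(T-1)/2,\ T-1]$, and $z^+\le a$.

**The strategy.** The strips are the following intervals of depth.

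- *Type 1:* the $N_1=\lceil\sqrt T\rceil$ intervals $\big(-i\sqrt T/2,\ -(i-1)\sqrt T/2\big]$, for $1\le i\le N_1$.
- *Type 2:* the $N_2=\lceil\log_2\sqrt T\rceil+1$ intervals $(0,\sqrt T],\ (\sqrt T,2\sqrt T],\ (2\sqrt T,4\sqrt T],\ldots$

Under the *modified reasonable strategy*, a proposal is accepted if and only if the two agents are in the same strip. For $T$ a power of $4$ these are the strips of [ACT21], where the quantity $t-1$ in their boundary lines is our age $a$. The ceilings extend the definition to all $T$.

We need two facts about the strips. First,
$$z'-z\le\sqrt T+z^+\qquad\text{whenever $z$ and $z'$ lie in the same strip.} \tag{2}$$
Indeed, a strip either has length at most $\sqrt T$ or has the form $(H,2H]$ with $H<z$. Second,
$$N_1+4N_2\le2\sqrt T. \tag{3}$$
With $k=\lceil\log_2\sqrt T\rceil\ge5$, it suffices that $4k+5\le\sqrt T$. For $k=5$ this holds because $\sqrt T\ge26$. For $k\ge6$ we have $4k+5\le2^{k-1}<\sqrt T$.

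**Outline of the proof.** Let $P_t$ be the population at step $t$. Everything rests on the following bound.

**Lemma 6.1.** *Suppose $T\ge676$ and all agents follow the modified reasonable strategy. With probability at least $1-2\exp(-n/(2\cdot10^5T^3))$,*
$$\sum_tP_t\le\frac{17}8\,n\tau\sqrt T.$$

Section 6.1 deduces Theorem 3.2 from this lemma. Section 6.2 splits the pool into a balanced part and a surplus. Section 6.3 bounds the time spent by the surplus, and Section 6.4 proves the lemma.

### 6.1 Bounding the Loss

An agent's *stay* $\ell$ is the number of steps $t\le\tau$ at which it is in the pool. The stays of all agents sum to $\sum_tP_t$.

**Lemma 6.2.** *An agent who departs by step $\tau$ with stay $\ell$ loses at most $4T\ell+2T\sqrt T$.*

*Proof.* An agent who leaves unmatched has $\ell=T$ and loses less than $2T^2$. Otherwise, let $(v,a,z)$ describe the agent when it matches, and let $(v',a',z')$ describe its partner. Then
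$$vT-\text{utility}=(v-v')T+v'\max\{a,a'\}\le TD,\qquad\text{where }D=v-v'+2\max\{a,a'\}.$$
As $a<\ell$, it suffices to show $D\le4a+2\sqrt T$. We use (2) and the identity $v-v'=2(a-a')+2(z'-z)$.

- If $a'\ge a$, then $D=2a+2(z'-z)\le4a+2\sqrt T$.
- If $a'<a$ and $z\le0$, then $D\le4a+2(z'-z)\le4a+2\sqrt T$.
- If $a'<a$ and $z>0$, then $v-v'\le v-T<2a$, so $D<4a$. ∎

*Proof of Theorem 3.2.* Assume the bound of Lemma 6.1 and let $b=\frac94\sqrt T$. Of the agents remaining after step $\tau$, at most $n$ have any given stay, so at most $bn$ have stay less than $b$. Therefore
$$\sum_{\text{departed}}(\ell-b)=\sum_{\text{all}}(\ell-b)+\sum_{\text{remaining}}(b-\ell)\le-\frac18n\tau\sqrt T+b^2n\le0,$$
because $\tau\sqrt T/8\ge52T/8>81T/16=b^2$. So the departed agents have average stay at most $b$. By Lemma 6.2, their average loss is at most $4Tb+2T\sqrt T=11T\sqrt T$. ∎

### 6.2 Regular and Surplus Agents

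A *cohort* is the set of agents in the pool with a given value and arrival time. Its members have the same depth, and those who stay unmatched age out together.

For the analysis only, we label each agent *regular* or *surplus*. Agents arrive regular. Just before each pairing we apply the following rule.

> If a cohort has $k$ more regular agents of one gender than of the other, relabel $k$ regular agents of that gender as surplus.

Ties are broken by a fixed ordering of the agents, and a surplus agent never becomes regular again. Thus at each pairing, every cohort has equally many regular men and regular women. So does every strip.

Call a match *regular* if both members are regular, and *mixed* if exactly one is. We use the following notation.

- $U_{s,t}$ is the number of regular men, or equally of regular women, in strip $s$ at step $t$.
- $S_t$ is the number of surplus agents at step $t$.
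- $R_t\ge1$ is the size of the larger side of the pool at step $t$.
- $A$ and $B$ are the numbers of regular and mixed matches in the first $\tau$ steps.

From the definitions,
$$P_t\le2R_t,\qquad R_t\le\sum_sU_{s,t}+S_t,\qquad 2A+2B\le n\tau. \tag{4}$$

Randomness enters the proof through two families of counts, taken at each step $t\le\tau$.

- *Arrival counts.* For each value and gender, count the arrivals. Each count is binomial with mean $n/(2T)$.
- *Match counts.* For each value, age and gender, count the agents who make a regular match. Suppose the cohort is in strip $s$ and has $u$ regular agents of each gender. Given the history before the pairing, the count is hypergeometric with mean $uU_{s,t}/R_t$.

In both families, *the counts for the men and for the women of a cohort have the same mean*. Let $\Delta$ be the sum of $|\text{count}-\text{mean}|$ over all $K=2(T+T^2)\tau\le3T^2\tau$ counts. The match counts sum to $2A$, and their means sum to $2\sum_{s,t}U_{s,t}^2/R_t$. Hence
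$$\sum_{s,t}\frac{U_{s,t}^2}{R_t}\le A+\frac\Delta2. \tag{5}$$

**Lemma 6.3.** *With probability at least $1-2\exp(-n/(2\cdot10^5T^3))$, we have $\Delta\le n\tau/(64\sqrt T)$.*

*Proof.* Apply Lemma 4.1 with $\epsilon=1/(256\sqrt T)$ and $L=n/(2\cdot10^5T^3)$. Since $3\cdot256^2<2\cdot10^5$, we have $KL/\epsilon\le\epsilon n\tau$. The counts sum to $n\tau+2A\le2n\tau$, so their means sum to at most $2n\tau+\Delta$. With the stated probability, then, $\Delta\le\epsilon(3n\tau+\Delta)$, which gives $\Delta\le4\epsilon n\tau$. ∎

The rest of the argument is deterministic.

### 6.3 Bound on the Total Surplus

**Lemma 6.4.** *For every outcome of the process,*
$$\sum_tS_t\le\frac32T\Delta+\sqrt T\,B+\sum_t\ \sum_{s\text{ of Type 2}}U_{s,t}.$$

*Proof.* We arrange the surplus agents into chains, bound the duration of each chain, and add up.

*Forming the chains.* Consider a cohort of age less than $T-1$ at a step $t<\tau$. Suppose $X$ of its men and $Y$ of its women make regular matches, and $j$ of its regular agents make mixed matches. Then at most $|X-Y|+j$ of its members are relabeled at step $t+1$.

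Assign as many of these as possible to distinct matches among the $j$ mixed ones. At most $|X-Y|$ are left unassigned. An assigned agent is called the *successor* of the surplus agent who left in its assigned match, and that match is called a *handover*. Every unassigned agent starts a new chain, and so does every agent relabeled on arrival. A chain continues by passing to successors.

Each surplus agent lies in exactly one chain. Each chain has exactly one surplus agent in the pool at every step of some interval of steps, and none at other steps. So $\sum_tS_t$ is the total duration of the chains.

The number of chains started in a cohort at a given step is at most the absolute difference between its men's and its women's counts. These are the arrival counts if the cohort is new, and the preceding step's match counts otherwise. The two counts have the same mean, so by the triangle inequality there are at most $\Delta$ chains in all.

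*The duration of a chain.* Follow the depth of the chain's current member. It increases by $1$ per step, except at a handover. At a handover, a surplus agent of depth $z'$ matches a regular agent of depth $z$ in the same strip, and the successor has depth $z+1$ at the next step. Call $\sqrt T+z^+$ the *cost* of this handover. By (2), the change in depth, $1-(z'-z)$, is at least $1$ minus the cost.

Depths range over an interval of length $\frac32(T-1)$. So a chain lasts at most $\frac32T$ steps plus the total cost of its handovers. There are at most $B$ handovers, and therefore
$$\sum_tS_t\le\frac32T\Delta+\sqrt T\,B+\sum_{\text{handovers}}z^+.$$

*Charging the last sum.* Associate two agents with each handover: the regular member of the match, and the successor. No agent is associated with two handovers, since each of these two ceases to be a regular member of the pool at that point.

Both agents are in the same cohort, and both were regular from their arrival through the step of the match. They arrived at depth at most $0$ and reached depth $z$. So each spent at least $z^+$ steps as a regular agent at positive depth, that is, in Type 2 strips. The total time that regular agents spend in Type 2 strips is $2\sum_t\sum_{s\text{ of Type 2}}U_{s,t}$. Hence
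$$\sum_{\text{handovers}}z^+\le\sum_t\ \sum_{s\text{ of Type 2}}U_{s,t}.\qquad∎$$

### 6.4 Population Upper Bound

*Proof of Lemma 6.1.* Let $\lambda_s\in\{1,2\}$ be the type of strip $s$. By (4) and Lemma 6.4,
$$\sum_tR_t\le\sum_{s,t}\lambda_sU_{s,t}+\sqrt T\,B+\frac32T\Delta. \tag{6}$$
By the inequality of arithmetic and geometric means,
$$\lambda_sU_{s,t}\le\sqrt T\,\frac{U_{s,t}^2}{R_t}+\frac{\lambda_s^2R_t}{4\sqrt T}.$$
By (3), $\sum_s\lambda_s^2=N_1+4N_2\le2\sqrt T$. Summing over $s$ and $t$ and using (5) gives
$$\sum_{s,t}\lambda_sU_{s,t}\le\sqrt T\Big(A+\frac\Delta2\Big)+\frac12\sum_tR_t.$$
Substitute this into (6), rearrange, and use $2A+2B\le n\tau$:
$$\sum_tR_t\le\sqrt T\,(2A+2B+\Delta)+3T\Delta\le n\tau\sqrt T+4T\Delta.$$
On the event of Lemma 6.3, the right side is at most $\frac{17}{16}n\tau\sqrt T$. Since $P_t\le2R_t$, the lemma follows. ∎

This completes the proof of Theorem 3.2.

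## 7 Open Problems

- Theorem 3.2 is informative only when $n$ is at least a large multiple of $T^3$. The simulations in [ACT21] suggest similar behavior when $n$ and $T$ are comparable. How small can $n$ be?
- Our argument uses the fact that mutual acceptance partitions the pool into classes. The unmodified reasonable strategy of [ACT21] is a threshold rule without this structure. Can its loss be bounded by a similar charging argument?
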